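\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\supCN}{\mathrm{supCN}}
\newcommand{\supmcCN}{\mathrm{supmcCN}}
\newcommand{\post}{\widetilde{\mathrm{supCN}}}
\newcommand{\cn}{\trianglelefteq}
\newcommand{\HH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\LARGE \bf A Posteriori Supervisors in Prefix-Closed Multilevel Control:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Komenda, Masopust, and van Schuppen gave a distributed formula, based on a posteriori supervisors, for the supremal three-level conditionally controllable and conditionally normal sublanguage of a prefix-closed, three-level conditionally decomposable specification. We determine what the formula computes by applying one elementary lemma twice. The result is the largest such sublanguage whose projection is also controllable and normal with respect to the high-level coordinator. Their identity follows under the hypotheses of the earlier theorem to which their statement refers, and we obtain a necessary and sufficient condition for it in general. If those hypotheses are dropped and the high-level condition is not added, the identity is false. The supremal language can then even fail to be regular.
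\end{abstract}

\section{Introduction}

A modular discrete-event system may have exponentially many states in the number of its components, so its supervisors should be computed locally. Coordination control does this with the help of a coordinator that carries the shared events. In the multilevel version~\cite{CDC13,CDC14}, the components form groups, every group has a coordinator, and a high-level coordinator connects the groups. For prefix-closed specifications, the supremal three-level conditionally controllable and conditionally normal sublanguage was computed in~\cite{ACC15}, assuming that the projected supervisors are controllable and normal with respect to the coordinators.

Komenda, Masopust, and van Schuppen~\cite{KMS} then introduced a posteriori supervisors to enforce these assumptions. Their main result, Theorem~14, says that the closed loop so obtained is still the supremal sublanguage. The proof checks conditional controllability and normality for each group, and then again for the whole system, where the projections of all other groups have to be followed. We know of no other proof. The case of one coordinator and two fully observed subsystems is restated in~\cite[Theorem~3]{Distr}.

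In this paper, we use a lemma on a single coordinator whose output has the same form as its input. It is applied once inside the groups and once above them, so three levels never have to be handled together. Controllability and normality are treated as closure under one relation on words, which replaces the product and transitivity lemmas of~\cite{KMS}. The proof uses no earlier result.

The statement itself needs care. Theorem~14 of~\cite{KMS} is placed in ``the setting of'' Theorem~13, which is the result of~\cite{ACC15}. If that setting includes the hypotheses of Theorem~13, the statement is true, and we prove both theorems. The surrounding text of~\cite{KMS}, however, claims the identity without these hypotheses. \emph{With the definitions as printed, that claim is false}, because they impose no condition at the high-level coordinator. We prove the identity without the hypotheses once this condition is added. We also show that the correction cannot be made in the formula instead: under partial observation, the supremal language of the printed definitions need not be regular.

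Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:three} describes the architecture and the formula. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:general} gives two counterexamples, on which the proof does not depend.

\section{Preliminaries}\label{sec:prel}

We refer to~\cite{CL08} for supervisory control theory. Let $A$ be a finite set of events, with uncontrollable events $A_u\subseteq A$ and observable events $A_o\subseteq A$. As in \cite[Section~IV]{KMS}, \emph{all languages and sublanguages are prefix-closed}. They may be empty, and each comes with an alphabet contained in $A$. A bar denotes prefix closure.

For $B\subseteq A$, the projection $P_B$ erases from a word all events outside $B$. We put $Q=P_{A_o}$. The synchronous product of languages $Y_p$ over $B_p$ consists of the words $w$ over $\bigcup_p B_p$ with $P_{B_p}(w)\in Y_p$ for all $p$.

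For languages $X$ and $H$ over one alphabet, we write $X\cn H$ if $X\subseteq H$ and $X$ is \emph{controllable} and \emph{normal} with respect to the plant $H$, that is, $XA_u\cap H\subseteq X$ and $Q^{-1}Q(X)\cap H=X$. Write $s\to t$, and call it a \emph{step}, if $t\in sA_u$ or $Q(t)=Q(s)$. For $X\subseteq H$, the relation $X\cn H$ says exactly that
\begin{equation}\label{closed}
  s\in X,\ \ s\to t,\ \ t\in H \quad\Longrightarrow\quad t\in X .
\end{equation}
Hence the languages $X\cn H$ are closed under unions and intersections. Moreover, projections preserve steps:
\begin{equation}\label{step}
  s\to t \quad\Longrightarrow\quad P_B(s)\to P_B(t).
\end{equation}
Indeed, $P_B$ commutes with $Q$, and for $u\in A_u$ the word $P_B(su)$ is $P_B(s)u$ or $P_B(s)$.

It is convenient to allow several plants at once. A language $N$ over $B$ \emph{fits} a plant $H$ over $D\subseteq B$ if $P_D(N)\cn H$. It fits a family $\HH$ of plants if it fits every member. Fitting is preserved by unions, so every language $E$ over $B$ has a largest sublanguage that fits $\HH$. We denote it by $\supCN(E,\HH)$. For a single plant $H$ over $B$, this is the usual supremal controllable and normal sublanguage $\supCN(E,H)$.

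The next fact is standard.

\begin{lem}\label{merge}
Let $B_1,\dots,B_r$ contain $C$, with $B_p\cap B_q=C$ for $p\neq q$. If words $y_p\in B_p^*$ have the same projection to $C$, then some word $w$ over $\bigcup_p B_p$ satisfies $P_{B_p}(w)=y_p$ for all $p$.
\end{lem}
\begin{proof}
Write $y_p=y_{p,0}c_1y_{p,1}\cdots c_\ell y_{p,\ell}$, where $c_1\cdots c_\ell$ is the common projection. Take $w=w_0c_1w_1\cdots c_\ell w_\ell$ with $w_h=y_{1,h}\cdots y_{r,h}$.
\end{proof}

\section{Three-level coordination control}\label{sec:three}

We use the setting of~\cite{KMS}. The plant is $G=G_1\|\cdots\|G_n$, where $G_i$ generates $L_i$ over $A_i$ and $A=\bigcup_i A_i$. The indices are partitioned into groups $I_1,\dots,I_m$ with alphabets $A_{I_j}=\bigcup_{i\in I_j}A_i$. The high-level alphabet $A_k$ contains every event shared by two groups. The alphabet $A_{k_j}$ contains every event shared by two members of $I_j$, and $A_k\subseteq A_{k_j}\subseteq A_{I_j}\cup A_k$. The projections to $A_k$, $A_{k_j}$, $A_i\cup A_{k_j}$, and $A_{I_j}\cup A_k$ are denoted by $P_k$, $P_{k_j}$, $P_{i+k_j}$, and $P_{I_j+k}$.

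The specification $K\subseteq L(G)$ is prefix-closed and \emph{three-level conditionally decomposable}, that is,
\begin{align}
  K&=\ \parallel_{j=1}^m P_{I_j+k}(K), \label{dechigh}\\
  P_{I_j+k}(K)&=\ \parallel_{i\in I_j}P_{i+k_j}(K)\quad\text{for all } j. \label{declow}
\end{align}
The coordinators generate languages $L_k$ over $A_k$ and $L_{k_j}$ over $A_{k_j}$. In~\cite{KMS} they are projections of the plant or products of projections of its components. We need only the consequence
\begin{equation}\label{coord}
  P_k(K)\subseteq L_k \quad\text{and}\quad P_{k_j}(K)\subseteq L_{k_j}.
\end{equation}

\begin{definition}[{\cite[Definitions~10 and~11]{KMS}}]\label{def}
A language $N\subseteq K$ is \emph{three-level conditionally controllable and conditionally normal} if, for all $j$ and all $i\in I_j$,
\begin{enumerate}
  \item $P_{k_j}(N)\cn L_{k_j}$, and
  \item $P_{i+k_j}(N)\cn L_i\parallel P_{k_j}(N)$. \hfill$\triangleleft$
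\end{enumerate}
\end{definition}

The largest such language is denoted by $\supmcCN$. Its existence follows from Lemma~\ref{fixed} below.

The combined approach first computes, top-down,
\begin{align*}
  \supCN_{k_j}&=\supCN(P_{k_j}(K),L_{k_j}),\\
  \supCN_{i+k_j}&=\supCN(P_{i+k_j}(K),H_i),
\end{align*}
where $H_i=L_i\parallel\supCN_{k_j}$ for $i\in I_j$. It then computes, bottom-up, the a posteriori supervisors and the closed loops:
\begin{align*}
  \post_{k_j}&=\textstyle\bigcap_{i\in I_j}\supCN(P_{k_j}(\supCN_{i+k_j}),L_{k_j}),\\
  M_j&=(\parallel_{i\in I_j}\supCN_{i+k_j})\parallel\post_{k_j},\\
  \post_k&=\textstyle\bigcap_{j=1}^m\supCN(P_k(M_j),L_k),\\
  M&=(\parallel_{j=1}^m M_j)\parallel\post_k .
\end{align*}
The identity of \cite[Theorem~14]{KMS} is $\supmcCN=M$. The hypotheses of \cite[Theorem~13]{KMS} are that, for all $j$ and $i\in I_j$,
\begin{equation}\label{hyp}
\begin{aligned}
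  P_{k_j}(\supCN_{i+k_j})&\cn L_{k_j},\\
  P_k(\parallel_{i'\in I_j}\supCN_{i'+k_j})&\cn L_k .
\end{aligned}
\end{equation}

The plant in item~2 of Definition~\ref{def} depends on $N$, but it can be replaced by a fixed one. This idea appears in the proof of \cite[Theorem~11]{CDC14} and motivates the relaxed framework of~\cite{Relaxed}. Put
\[
  \HH_j=\{L_{k_j}\}\cup\{H_i\mid i\in I_j\},\qquad \HH=\HH_1\cup\dots\cup\HH_m .
\]

\begin{lem}\label{fixed}
A language $N\subseteq K$ satisfies Definition~\ref{def} if and only if it fits $\HH$. Thus $\supmcCN=\supCN(K,\HH)$.
\end{lem}
\begin{proof}
Both conditions include item~1, so assume it. Then $P_{k_j}(N)\subseteq\supCN_{k_j}$. Since $N\subseteq L(G)$, we have, for $i\in I_j$,
\[
  P_{i+k_j}(N)\ \subseteq\ L_i\parallel P_{k_j}(N)\ \subseteq\ H_i .
\]
Consider a step $s\to t$ from the first language into the third. As $P_{k_j}(t)\in L_{k_j}$, item~1 and~(\ref{step}) give $P_{k_j}(t)\in P_{k_j}(N)$, so $t$ lies in the second language. Hence~(\ref{closed}) demands the same of $P_{i+k_j}(N)$ for either plant.
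\end{proof}

\section{The combined approach,\\ one coordinator at a time}\label{sec:main}

The following lemma says that an a posteriori supervisor joins local optima into a global one, and adds its own plant to the family. The construction resembles the upward pass of semi-joins used for tree queries in databases~\cite{BC81,Y81}. A special case of equation~(\ref{proj}) below is used for a single group in~\cite{CDC14,KMS}.

\begin{lem}\label{key}
Let $B_1,\dots,B_r$ and $C$ be as in Lemma~\ref{merge}. Let $E=\ \parallel_{p=1}^r P_{B_p}(E)$, and let $H\supseteq P_C(E)$ be a plant over $C$. For each $p$, let $\mathcal F_p$ be a family of plants whose alphabets contain $C$ and are contained in $B_p$. Put
\[
  Y_p=\supCN(P_{B_p}(E),\mathcal F_p),\quad
  Z=\bigcap_{p=1}^r\supCN(P_C(Y_p),H).
\]
Then
\[
  \supCN(E,\{H\}\cup\mathcal F_1\cup\dots\cup\mathcal F_r)=Y_1\|\cdots\|Y_r\|Z .
\]
\end{lem}
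\begin{proof}
Denote the right-hand side by $R$. Let $N\subseteq E$ fit all the plants. Then $P_{B_p}(N)$ fits $\mathcal F_p$, so $P_{B_p}(N)\subseteq Y_p$. Thus $P_C(N)\subseteq P_C(Y_p)$ for every $p$, and $P_C(N)\cn H$ gives $P_C(N)\subseteq Z$. Hence $N\subseteq R$.

Conversely, $R\subseteq\ \parallel_p P_{B_p}(E)=E$, and it remains to show that $R$ fits all the plants. For $C\subseteq D\subseteq B_p$,
\begin{equation}\label{proj}
  P_D(R)=\{t\in P_D(Y_p)\mid P_C(t)\in Z\}.
\end{equation}
The inclusion $\subseteq$ is clear. For the other, let $t=P_D(y_p)$ with $y_p\in Y_p$ and $P_C(t)\in Z$. For each $q\neq p$, we have $Z\subseteq P_C(Y_q)$, so some $y_q\in Y_q$ has $P_C(y_q)=P_C(t)$. Lemma~\ref{merge} merges $y_1,\dots,y_r$ into a word of $R$ that projects to $t$.

Taking $D=C$ gives $P_C(R)=Z\cn H$. Now let $F\in\mathcal F_p$ have alphabet $D$, so that $P_D(R)\subseteq P_D(Y_p)\cn F$. Let $s\to t$ with $s\in P_D(R)$ and $t\in F$. Then $t\in P_D(Y_p)$, and therefore $P_C(t)\in P_C(E)\subseteq H$. Since $P_C(s)\in Z\cn H$, (\ref{step}) gives $P_C(t)\in Z$. By~(\ref{proj}), $t\in P_D(R)$. Thus $R$ fits $F$.
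\end{proof}

\begin{theorem}\label{main}
Consider the setting of Section~\ref{sec:three}, with $K$ prefix-closed and three-level conditionally decomposable.
\begin{itemize}
\item[(a)] Whether or not~(\ref{hyp}) holds, $M$ is the largest three-level conditionally controllable and conditionally normal language $N\subseteq K$ such that
\begin{equation}\label{top}
  P_k(N)\cn L_k .
\end{equation}
In particular, $M\subseteq\supmcCN$, with equality if and only if $P_k(\supmcCN)\cn L_k$.
\item[(b)] If~(\ref{hyp}) holds, then
\[
  \supmcCN=M=\ \parallel_{j=1}^m\parallel_{i\in I_j}\supCN_{i+k_j}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) By~(\ref{coord}), Lemma~\ref{key} applies to the decomposition~(\ref{declow}), with $C=A_{k_j}$, $H=L_{k_j}$, and the families $\{H_i\}$, $i\in I_j$. It gives
\begin{equation}\label{group}
  M_j=\supCN(P_{I_j+k}(K),\HH_j).
\end{equation}
Apply it again to the decomposition~(\ref{dechigh}), with $C=A_k$, $H=L_k$, and the families $\HH_j$. By~(\ref{group}), it gives
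\[
  M=\supCN(K,\{L_k\}\cup\HH).
\]
By Lemma~\ref{fixed}, this is~(a).

(b) The language $P_{I_j+k}(\supmcCN)$ fits $\HH_j$, so (a) and~(\ref{group}) yield
\[
  M\ \subseteq\ \supmcCN\ \subseteq\ \parallel_{j=1}^m M_j .
\]
By the first line of~(\ref{hyp}), $\post_{k_j}=\bigcap_{i\in I_j}P_{k_j}(\supCN_{i+k_j})$. This factor removes no word, so $M_j=\ \parallel_{i\in I_j}\supCN_{i+k_j}$. By the second line, $\post_k=\bigcap_j P_k(M_j)$, and likewise $M=\ \parallel_{j}M_j$.
\end{proof}

Part~(b) contains Theorem~13 of~\cite{KMS}, and Theorem~14 under the same hypotheses. Part~(a) is Theorem~14 without these hypotheses, with~(\ref{top}) added to Definition~\ref{def}.

\section{General case: the high-level condition\\ cannot be omitted}\label{sec:general}

The last step of the proof in~\cite{KMS}, inclusion~(iii), amounts to $P_k(\supmcCN)\subseteq\post_k$. It is justified there by analogy with the group coordinators. The analogy needs $P_k(\supmcCN)\cn L_k$, which Definition~\ref{def} does not provide.

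Both examples below have groups $I_1=\{1,2\}$ and $I_2=\{3,4\}$, with $G_1=G_2$ and $G_3=G_4$. The coordinator alphabets are the smallest allowed: $A_{k_1}=A_1$, $A_{k_2}=A_3$, and $A_k=A_1\cap A_3$. In both, $P_k(L_1)=P_k(L_3)$, so the constructions of~\cite{KMS} give
\[
  L_{k_1}=L_1,\qquad L_{k_2}=L_3,\qquad L_k=P_k(L_1).
\]
Equation~(\ref{declow}) and item~2 of Definition~\ref{def} hold trivially.

In the first example, a shared uncontrollable event is guarded by private controllable ones. The same device separates two single-coordinator frameworks in \cite[Example~1]{Distr}.

\begin{example}
Let $L_1=\{\eps,c,cu\}$ over $\{c,u\}$ and $L_3=\{\eps,d,du\}$ over $\{d,u\}$. All events are observable, and only $u$ is uncontrollable. The specification $K=\{\eps\}$ satisfies~(\ref{dechigh}) and Definition~\ref{def}, so $\supmcCN=\{\eps\}$. But $\{\eps\}$ is not controllable with respect to $L_k=\{\eps,u\}$. Hence $\post_k=\emptyset$, and $M=\emptyset\neq\supmcCN$. \hfill$\triangleleft$
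\end{example}

One might try to keep Definition~\ref{def} and change the formula. Projections, products, and the usual operator $\supCN(E,H)$ all preserve regularity~\cite{CL08}. The next example therefore rules out every finite formula built from them.

\begin{example}
Let $A_1=\{a,b,x,y\}$ and $A_3=\{a,b,x',y'\}$. All events are controllable, and only $a$ and $b$ are unobservable. Let
\begin{align*}
  L_1&=\overline{(xaa)^*(\eps+xay)(yb)^*},\\
  L_3&=\overline{(ax'a)^*(a+y')(y'b)^*}.
\end{align*}
Both project to $L_k=a^*b^*$. Let $K$ consist of the words $s\in L(G)$ for which $P_k(s)$ does not begin with $b$. It is regular, and it satisfies~(\ref{dechigh}) because it is a product of languages over $A_1$ and $A_3$. Write $S=\supmcCN$. We claim that
\[
  P_k(S)=T,\quad\text{where } T=\{a^pb^q\mid 0\le q\le p\},
\]
so that $S$ is not regular.

Let $a^pb^q\in P_k(S)$ with $p,q\ge1$. If $p=2h$, then $P_{k_1}(S)$ contains $(xaa)^h(yb)^q$, which has the same observation as
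\[
  (xaa)^{h-1}xay(yb)^{q-1}\in L_1 .
\]
If $p=2h+1$, then $P_{k_2}(S)$ contains $(ax'a)^ha(y'b)^q$, which has the same observation as
\[
  (ax'a)^hy'(y'b)^{q-1}\in L_3 .
\]
In both cases normality gives $a^{p-1}b^{q-1}\in P_k(S)$. If $q>p$, repeating this leads to $b^{q-p}$, which $K$ excludes. Hence $P_k(S)\subseteq T$.

For the converse, let $|s|_e$ count the occurrences of $e$ in $s$, and put
\begin{align*}
  N_1&=\{s\in L_1 : |s|_y\le 2|s|_x\},\\
  N_2&=\{s\in L_3 : |s|_{y'}\le 2|s|_{x'}+1\}.
\end{align*}
These sets are prefix-closed, since every $x$ precedes every $y$ and every $x'$ precedes every $y'$. They are normal with respect to $L_1$ and $L_3$, since the inequalities involve only observable events. On the shortest word of $L_1$ or $L_3$ that projects to $a^pb^q$, the respective inequality is equivalent to $q\le p$. Thus $P_k(N_1)=P_k(N_2)=T$. By Lemma~\ref{merge}, the language $N=N_1\parallel N_2\subseteq K$ has $P_{k_j}(N)=N_j$ for $j=1,2$. So $N$ satisfies Definition~\ref{def}, and $T=P_k(N)\subseteq P_k(S)$. \hfill$\triangleleft$
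\end{example}

\section{Concluding remarks}

For prefix-closed, three-level conditionally decomposable specifications, each a posteriori supervisor imposes controllability and normality at its own coordinator and removes nothing else. Definition~\ref{def} already asks for this at the group coordinators, so nothing is lost there. At the high-level coordinator it is an additional requirement. Once it is included, the formula of~\cite{KMS} is maximally permissive without the hypotheses~(\ref{hyp}). We have not considered non-prefix-closed specifications, for which~\cite{KMS} does not claim maximal permissiveness.

\begin{thebibliography}{9}

\bibitem{KMS}
J.~Komenda, T.~Masopust, and J.~H. van Schuppen, ``Combined top-down and bottom-up approach to multilevel supervisory control,'' arXiv:1502.07328, 2015.

\bibitem{CDC13}
J.~Komenda, T.~Masopust, and J.~H. van Schuppen, ``Multilevel coordination control of modular DES,'' in \emph{Proc. IEEE CDC}, 2013, pp.~6323--6328.

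\bibitem{CDC14}
J.~Komenda and T.~Masopust, ``Decentralized supervisory control with communicating supervisors based on top-down coordination control,'' in \emph{Proc. IEEE CDC}, 2014. Numbering as in arXiv:1403.5170.

\bibitem{ACC15}
J.~Komenda, T.~Masopust, and J.~H. van Schuppen, ``Multilevel coordination control of partially observed modular DES,'' in \emph{Proc. American Control Conference}, 2015, pp.~384--389.

\bibitem{Distr}
J.~Komenda, T.~Masopust, and J.~H. van Schuppen, ``On a distributed computation of supervisors in modular supervisory control,'' arXiv:1609.01458, 2016.

\bibitem{Relaxed}
J.~Komenda, T.~Masopust, and J.~H. van Schuppen, ``A relaxed framework for coordination control of discrete-event systems,'' arXiv:1501.07859, 2015.

\bibitem{CL08}
C.~G. Cassandras and S.~Lafortune, \emph{Introduction to Discrete Event Systems}, 2nd~ed. Springer, 2008.

\bibitem{BC81}
P.~A. Bernstein and D.-M.~W. Chiu, ``Using semi-joins to solve relational queries,'' \emph{J. ACM}, vol.~28, no.~1, pp.~25--40, 1981.

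\bibitem{Y81}
M.~Yannakakis, ``Algorithms for acyclic database schemes,'' in \emph{Proc. VLDB}, 1981, pp.~82--94.

\end{thebibliography}
\end{document}
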